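# On the construction of private estimates for identically distributed observations

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $\mu$ be a σ-finite measure on a space $(\mathcal X,\mathcal A)$, with $L^2(\mu)$ separable. Let $\mathcal M$ be a nonempty set of probability measures having densities with respect to $\mu$. Densities are denoted by the corresponding lower case letters, and

$$h^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2 .$$

In [1], Le Cam obtains an estimate by choosing a point in the last of a decreasing sequence of confidence sets. For $n$ independent identically distributed observations, his argument gives an estimate $\tilde P$ such that

$$E_P\exp\{\gamma n\,h^2(\tilde P,P)\}\le e^{D(P)}\qquad\text{for all }P\in\mathcal M. \tag{1}$$

There $\gamma$ is universal and $D(P)$ is a multiple of the metric dimension of $\mathcal M$. Later constructions give inequalities of this kind for many models whose metric dimension is infinite [2, 3, 4].

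Le Cam also describes a flaw in an earlier argument of his. Tests could be chosen after the sample had been inspected, and their error probabilities were then computed as if it had not. A general safeguard for such reuse of a sample is now known [5]. It is to make the first inspection *differentially private* [6]. Let $d_0(x,x')$ be the number of coordinates in which two samples differ. A Markov kernel $x\mapsto\Lambda_x$ is called $(\varepsilon,\delta)$-private if

$$\Lambda_x(A)\le e^{\varepsilon}\Lambda_{x'}(A)+\delta\qquad\text{for all }A\text{ whenever }d_0(x,x')=1 .$$

Any further processing of the output preserves this property. We assume throughout that $0<\varepsilon\le1$ and $0<\delta\le1/16$.

One may ask how much of the theory survives when estimates are required to be private. The general methods known to us depend on a covering assumption close to Le Cam's [7, 8], or on comparing volumes in a finite dimensional parameter space [9, 10]. These assumptions fail for as ordinary a model as the mixtures of $k$ normal laws on $\mathbb R^d$. For that model, at fixed accuracy and up to logarithms, $kd^2$ observations are necessary and sufficient without privacy [11]. Special arguments gave private estimates with $k^2d^4$ observations [12], and then with $kd^2+k^{3/2}d^{7/4}+k^2d$ [13].

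We shall show that inequality (1) alone is enough. Put

$$T_0=\varepsilon^{-1}\log(1/\delta)\,\log\log(1/\delta).$$

From any estimate satisfying (1) we construct an $(\varepsilon,\delta)$-private estimate $\hat P$. It uses at most $C_\gamma T_0\,n$ observations, and for every common law $Q$ of these observations

$$E_Q\,h^2(\hat P,Q)\le C_\gamma\inf_{P\in\mathcal M}\Big\{h^2(Q,P)+\frac{D(P)+1}{n}\Big\}. \tag{2}$$

The constant $C_\gamma$ depends only on $\gamma$. No dimension or compactness is assumed. The precise statement is Theorem 1 of Section 4, which also gives an exponential bound and allows corrupted observations. Section 6 shows that, for $\delta\le\varepsilon^2/64$, the factor $T_0$ cannot be improved in general except for its iterated logarithm.

It follows, in Section 5, that $kd^2$ is also the order of the private sample size for normal mixtures, at fixed accuracy and $\varepsilon$ and up to logarithms. That section contains an analogous theorem for total variation. Some hypothesis beyond the existence of an accurate estimate is needed, by the example of [14].

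The construction has three steps.

1. We replace the arbitrary point of Le Cam's confidence sets by a kind of center in Hilbert space. One observation moves this center by $O(n^{-1/2})$ in Hellinger distance, whatever the size of the model.
2. We combine the centers from several blocks into the intensity of a Poisson process, whose points form a private artificial sample.
3. We estimate from the artificial sample.

Several ingredients have precedents. The first step is a form of Kirszbraun's extension argument, and Lipschitz extensions were used for privacy in [15]. Scores which count modified observations appear in [9, 10]. Blocks come from [16], soft votes among blocks from [17], private sampling from [18], and the use of moments of the likelihood ratio from [19].

## 2. The two devices used in the construction

A nested family of confidence sets can be written $\{\theta: S(x,\theta)\le t\}$, $t\ge0$. Condition (4) below bounds their diameters. Condition (3) says that one observation shifts the family by at most one level.

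**Lemma 1.** *Let $\{e_\theta\}$ be a nonempty bounded countable family in a separable real Hilbert space. Let $S(x,\theta)$ be finite, nonnegative and measurable in the sample $x$. Assume that for all $x,x',\theta,\theta'$*

$$|S(x,\theta)-S(x',\theta)|\le d_0(x,x'), \tag{3}$$

$$\|e_\theta-e_{\theta'}\|^2\le\kappa\,[S(x,\theta)+S(x,\theta')]. \tag{4}$$

*Then there is a measurable map $u$ into the Hilbert space such that, for all $x,x',\theta$,*

$$\|u(x)-u(x')\|^2\le\kappa\,d_0(x,x'),\qquad \|u(x)-e_\theta\|^2\le\kappa\,S(x,\theta). \tag{5}$$

*Proof.* Let

$$\Phi_x(v)=\sup_\theta\{\|v-e_\theta\|^2-\kappa S(x,\theta)\}.$$

This is $\|v\|^2$ plus a convex Lipschitz function. It therefore has a unique minimizer $u(x)$, and

$$\Phi_x(v)\ge\Phi_x(u(x))+\|v-u(x)\|^2\qquad\text{for all }v. \tag{6}$$

By (3), $|\Phi_x-\Phi_{x'}|\le\kappa d_0(x,x')$. Apply (6) at $x$ with $v=u(x')$, then at $x'$ with $v=u(x)$, and add. This gives the first inequality.

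By (4), $\Phi_x(e_\theta)\le\kappa S(x,\theta)$. Also $\Phi_x(u(x))\ge\|u(x)-e_\theta\|^2-\kappa S(x,\theta)$. Thus (6) with $v=e_\theta$ gives the second inequality.

For measurability, fix a dense sequence and take its first element at which $\Phi_x\le\inf\Phi_x+1/j$. This element is measurable in $x$, and by (6) it tends to $u(x)$ as $j\to\infty$. ∎

When the Hilbert space is an $L^2$ space, we always take a jointly measurable version of $u(x)(z)$.

The bound (5) does not by itself give privacy, because a density may move very little and still acquire new support. The second device deals with this. Given $K\ge3$, put

$$L=K+\log(1/\delta),\qquad T=\lceil 40\,\varepsilon^{-1}L\log L\rceil,\qquad \tau=e^{1-L}. \tag{7}$$

For $1/4\le s\le1/2$ let

$$F(s)=L^{2-4s},\qquad \varphi(s)=e^{1-F(s)}-\tau .$$

Extend $\varphi$ by $0$ for $s\le1/4$ and by $1-\tau$ for $s\ge1/2$. This function is continuous and nondecreasing, and $(1-\tau)^2\ge1/2$.

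**Proposition 1.** *Let $\nu$ be a σ-finite measure. Let $s,s'$ be measurable functions such that $\varphi(s)$ and $\varphi(s')$ belong to $L^2(\nu)$ and*

$$|s-s'|\le 1/T,\qquad \int(s-s')^2\,d\nu\le K/T^2 .$$

*Let $\Lambda,\Lambda'$ be the laws of the Poisson processes with intensities $\varphi(s)^2\nu$ and $\varphi(s')^2\nu$. Then $\Lambda(A)\le e^\varepsilon\Lambda'(A)+\delta$ for every event $A$.*

*Proof.* Truncating $s$ and $s'$ to $[1/4,1/2]$ preserves the hypotheses and the intensities, so assume that this has been done. Put $\beta=4\log L$ and $\Delta=|s-s'|$. At each point let $\varphi_+\ge\varphi_-$ be the two values of $\varphi$. Write $F$ for $F(\max(s,s'))\in[1,L]$, and let $\eta=\beta F/T$, so that $\eta\le1/10$.

The function $te^{-t}$ decreases for $t\ge1$. The mean value theorem therefore gives

$$\varphi_+-\varphi_-\le\beta\Delta F e^{1-F}=\eta\,T\Delta\,(\varphi_++\tau). \tag{8}$$

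Let $B$ be the set where $\varphi_+-\varphi_->2\eta\varphi_+$. On $B$, inequality (8) and $T\Delta\le1$ give $\varphi_+\le\tau T\Delta$. Hence each process has a point in $B$ with probability at most $K\tau^2$.

Off $B$, either both intensities vanish, or the ratio $w=\varphi(s)^2/\varphi(s')^2$ satisfies

$$|\log w|\le-2\log(1-2\eta)\le5\eta .$$

Let $\Pi,\Pi'$ be the laws of the two processes restricted to $B^c$. Let $R=d\Pi/d\Pi'$ and $r=1+L/\varepsilon$. The formula for the likelihood ratio of Poisson processes gives

$$\log E_{\Pi'}R^r=\int_{B^c}\varphi(s')^2\,[w^r-1-r(w-1)]\,d\nu .$$

The bracket is at most $\frac12r^2(w-1)^2\max(1,w)^{r-2}$. Also

$$\varphi(s')^2(w-1)^2=(\varphi_+-\varphi_-)^2(1+\sqrt w)^2 .$$

So the integrand is at most $2r^2(\varphi_+-\varphi_-)^2e^{5r\eta}$. By (7) we have $5r\beta\le T$, and hence $5r\eta\le F$. Using (8) and $F^2e^{2-F}\le4$, the integrand is at most

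$$2r^2\beta^2\Delta^2F^2e^{2-F}\le\tfrac{8}{25}T^2\Delta^2 .$$

Thus $E_{\Pi'}R^r\le e^{K/3}$. By Markov's inequality,

$$\Pi(R>e^\varepsilon)\le e^{-(r-1)\varepsilon}E_{\Pi'}R^r\le e^{K/3-L}\le\delta/2 .$$

Therefore $\Pi(A)\le e^\varepsilon\Pi'(A)+\delta/2$. Restoring the points in $B$ adds at most

$$(1+e^\varepsilon)K\tau^2\le4Ke^{2-2K}\delta^2\le\delta/2 .\qquad∎$$

## 3. Confidence sets derived from a given estimate

We now make the following hypothesis.

**Assumption 1.** *There are a number $\gamma\in(0,1]$ and a measurable map $\tilde P$, from $\mathcal X^n$ to the probability measures dominated by $\mu$ metrized by $h$, for which (1) holds.*

The values of $\tilde P$ need not lie in $\mathcal M$. Nothing is assumed about its behavior when the observations do not come from the model.

Let $x\in\mathcal X^{2n}$. For $I\subset\{1,\dots,2n\}$ and $P\in\mathcal M$ define

$$Z_I(x,P)=\binom{2n}{n}^{-1}\sum_{J\subset I,\ |J|=n}\exp\{\gamma n\,h^2(\tilde P(x_J),P)\},$$

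$$S(x,P)=\min_I\Big\{|I^c|+\tfrac13\log_+Z_I(x,P)\Big\}.$$

Here $x_J$ is the subsample indexed by $J$, and $\log_+t=\log\max(1,t)$. The function $S$ is measurable in $x$ and continuous in $P$.

**Lemma 2.** *Under Assumption 1, the function $S$ satisfies (3). Moreover, for all $x$ and all $P,P'\in\mathcal M$,*

$$S(x,P)+S(x,P')\ge\frac{\gamma n}{6}h^2(P,P'),\qquad E_P\,e^{3S(X,P)}\le e^{D(P)}. \tag{9}$$

*Proof.* The sum $Z_I$ increases with $I$ and depends only on $x_I$. Deleting from $I$ the indices at which $x$ and $x'$ differ proves (3).

Take $I=\{1,\dots,2n\}$. Then $Z_I\ge1$, so $e^{3S}\le Z_I$. The second part of (9) follows from (1).

For the first part, let $I,I'$ be minimizing sets for $P,P'$. Let $k=|(I\cap I')^c|$, so that $k\le|I^c|+|I'^c|$. If $k>n/2$ there is nothing to prove. Otherwise the proportion of sets $J$ contained in $I\cap I'$ is

$$\prod_{i=0}^{k-1}\frac{n-i}{2n-i}\ge3^{-k}.$$

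For every $J$ one has $h^2(\tilde P(x_J),P)+h^2(\tilde P(x_J),P')\ge\frac12h^2(P,P')$. By the Schwarz inequality,

$$Z_I(x,P)\,Z_{I'}(x,P')\ge9^{-k}\exp\{\tfrac12\gamma n\,h^2(P,P')\}.$$

Take logarithms and use $\log 9\le3$. ∎

The next lemma carries such bounds to laws outside the model, including laws with a singular part.

**Lemma 3.** *Let $f$ be measurable on $\mathcal X^m$, with $|f(x)-f(x')|\le d_0(x,x')$. For any probability measures $P,Q_1,\dots,Q_m$,*

$$\log\int e^{f}\,d(Q_1\otimes\dots\otimes Q_m)\le\tfrac12\log\int e^{2f}\,dP^m+17\sum_ih^2(Q_i,P).$$

*Proof.* Consider one coordinate. Let $p,q$ be the densities of $P$ and $Q=Q_i$ with respect to $P+Q$, and let $h=h(P,Q)$.

Draw $X_i$ from $Q$. With probability $\min(1,4p/q)(X_i)$ set $Y_i=X_i$, and otherwise draw $Y_i$ afresh from $P$. The probability of a fresh draw is $b=\int(q-4p)_+$. Since $q-4p\le\frac43(\sqrt q-\sqrt p)^2$, we have $b\le\frac83h^2$.

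Do this independently in all coordinates. The difference $f(X)-f(Y)$ is at most the number of fresh draws. Therefore

$$Ee^{f(X)}\le\int e^{f(y)}\prod_iw_i(y_i)\,dP^m(y),$$

where, in the coordinate considered, $w_i=v+eb$ with $v=\min(q/p,4)$.

Now $\int v\,dP\le1$ and $\int(v-1)^2dP\le9\int(\sqrt q-\sqrt p)^2=18h^2$. Hence

$$\|w_i\|_{L^2(P)}\le(1+18h^2)^{1/2}+\tfrac83e\,h^2\le e^{17h^2}.$$

The Schwarz inequality finishes the proof. ∎

With (9) and Jensen's inequality, Lemma 3 gives, for independent $X_i$ with laws $Q_i$,

$$\log Ee^{S(X,P)}\le\tfrac13D(P)+17\sum_{i=1}^{2n}h^2(Q_i,P). \tag{10}$$

Let $\mathcal M_0$ be a countable dense subset of $\mathcal M$. By Lemma 2, we may apply Lemma 1 to the vectors $\sqrt p\in L^2(\mu)$, $P\in\mathcal M_0$, with

$$\kappa=\frac{12}{\gamma n}.$$

Replacing $u$ by $|u|$ preserves (5). By continuity in $P$, we obtain nonnegative functions $u(x)$ such that

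$$\|u(x)-u(x')\|^2\le\kappa\,d_0(x,x'),\qquad\|u(x)-\sqrt p\|^2\le\kappa\,S(x,P)\quad\text{for all }P\in\mathcal M. \tag{11}$$

## 4. Application to identically distributed observations

It remains to combine several functions $u^2$ in a form to which Proposition 1 applies. Given numbers $p_1,\dots,p_T\ge0$, put

$$s(y)=\frac1T\sum_{b=1}^T\frac{p_b}{p_b+y}\quad(y>0),\qquad g=\frac1c\int_0^\infty\varphi(s(y))^2\,dy. \tag{12}$$

The constant is $c=\int_0^\infty\varphi\big(1/(1+y)\big)^2dy$, and $c\ge(1-\tau)^2\ge1/2$. The number $g$ is a smoothed quantile of the $p_b$.

**Lemma 4.** *For every $a\ge0$,*

$$(\sqrt g-\sqrt a)^2\le\frac6T\sum_b(\sqrt{p_b}-\sqrt a)^2 .$$

*Proof.* Let $\omega$ be the measure on $[1/4,1/2]$ with distribution function $\varphi^2$. For $\lambda$ in this interval, let $y_1(\lambda)$ be the length of the interval $\{y:s(y)>\lambda\}$. Let $y_0(\lambda)=a(1-\lambda)/\lambda$, so that $y_0\ge a$. By Fubini's theorem,

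$$c=\int\frac{1-\lambda}{\lambda}\,d\omega,\qquad cg=\int y_1\,d\omega,\qquad ca=\int y_0\,d\omega .$$

Put $\sigma=T^{-1}\sum_b|\sqrt{p_b}-\sqrt a|$. We claim that

$$\lambda\,|\sqrt{y_1}-\sqrt{y_0}|\le\sigma .$$

If $y_1>0$, then $s(y_1)=\lambda$. Subtracting $a/(a+y_1)$ from both sides and multiplying by $a+y_1$ gives

$$\lambda(y_1-y_0)=\frac1T\sum_b\frac{y_1(p_b-a)}{p_b+y_1}.$$

The claim follows, because

$$\frac{y_1(\sqrt{p_b}+\sqrt a)}{p_b+y_1}\le\sqrt{y_1}+\sqrt a\le\sqrt{y_1}+\sqrt{y_0}.$$

If $y_1=0$, a proportion at least $1-\lambda$ of the $p_b$ vanish. Then $\sigma\ge(1-\lambda)\sqrt a\ge\lambda\sqrt{y_0}$, and the claim holds again.

On $[1/4,1/2]$ one has $\lambda(1-\lambda)\ge3/16$. The triangle inequality in $L^2(\omega)$ now gives

$$c\,(\sqrt g-\sqrt a)^2\le\sigma^2\int\lambda^{-2}d\omega\le\tfrac{16}{3}\,c\,\sigma^2 .$$

The Schwarz inequality for $\sigma$ completes the proof. ∎

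**Theorem 1.** *Let $\mathcal M$ be as in the Introduction and suppose that Assumption 1 holds. Define $T$ by (7) with $K=768/\gamma$, and let $N=2nT$. Then there is an $(\varepsilon,\delta)$-private estimate $\hat P$, based on $N$ observations and taking values in $\mathcal M$, with the following property.*

*Let $X_1,\dots,X_N$ be independent with arbitrary laws $Q_1,\dots,Q_N$. Let $\hat P$ be computed after at most $t$ of them have been altered in any manner. Then, for every $P\in\mathcal M$,*

$$\log E\exp\Big\{\frac{\gamma^2n}{60000}\,h^2(\hat P,P)\Big\}\le D(P)+1+\frac1T\Big(17\sum_{i=1}^Nh^2(Q_i,P)+t\Big).$$

*The construction depends on $\tilde P$ and $\gamma$ but not on the function $D$.*

*Proof.* Divide the sample $x$ into blocks $x^1,\dots,x^T$ of size $2n$. For $z\in\mathcal X$ apply (12) to the numbers $p_b(z)=u(x^b)(z)^2$. This gives functions $s(z,y)$ and $g(z)$. Lemma 4 with $a=0$ shows that $g$ is integrable.

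Draw a Poisson process on $\mathcal X\times(0,\infty)$ with intensity $\varphi(s)^2\nu$, where

$$\nu=\frac{8n}{c}\,\mu\otimes dy .$$

If it has fewer than $2n$ points, let $\hat P$ be a fixed element of $\mathcal M$. Otherwise put the points in random order, and let $Y\in\mathcal X^{2n}$ consist of the $z$-coordinates of the first $2n$. Let $\hat P$ be the first element of $\mathcal M_0$ such that

$$S(Y,\hat P)\le\inf_{P\in\mathcal M}S(Y,P)+1 .$$

*Privacy.* A change in one observation affects one block. So it changes $s$ by at most $1/T$ at every point. For $0\le a<a'$ one has

$$\int_0^\infty\Big(\frac{a'}{a'+y}-\frac{a}{a+y}\Big)^2dy\le\int_0^\infty\frac{(a'-a)^2}{(a'+y)^2}\,dy\le4(\sqrt{a'}-\sqrt a)^2 .$$

Together with (11), this gives

$$\int(s-s')^2d\nu\le\frac{16n\cdot4\kappa}{T^2}=\frac K{T^2}.$$

By Proposition 1 the process is $(\varepsilon,\delta)$-private. The estimate uses the sample only through the process, so it is private too.

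*Risk.* Fix $P\in\mathcal M$, write $D=D(P)$, and hold the input $x$ fixed for the moment. Put

$$W=\|\sqrt g-\sqrt p\|^2,\qquad\bar S(x)=\frac1T\sum_bS(x^b,P),\qquad\xi=\frac{\gamma n}{12}h^2(\hat P,P).$$

Lemma 4 with $a=p(z)$, followed by (11), gives

$$W\le6\kappa\,\bar S(x). \tag{13}$$

Let $m=\int g\,d\mu$. The number $M$ of points is Poisson with mean $8nm$, and $|\sqrt m-1|\le\sqrt W$.

Given $M\ge2n$, the coordinates of $Y$ are independent with a common law $G$ of density $g/m$. The triangle inequality gives $h^2(G,P)\le2W$. By (9), $\xi\le S(Y,P)+\frac12$. Hence (10) yields

$$E[e^\xi;\,M\ge2n]\le\exp\{\tfrac12+\tfrac13D+68nW\}.$$

On the event $M<2n$ we use $\xi\le n/12$. If $m\ge1/2$, this event has probability at most $4^nE2^{-M}\le4^ne^{-2n}\le e^{-n/12}$. If $m<1/2$, then $W\ge1/12$. In both cases $E[e^\xi;\,M<2n]\le e^{nW}$.

Adding the two bounds and using (13),

$$Ee^\xi\le3\exp\Big\{\frac D3+\frac{4896}{\gamma}\bar S(x)\Big\}.$$

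By Jensen's inequality with the power $\gamma/4896$,

$$E\exp\Big\{\frac{\gamma^2n}{58752}h^2(\hat P,P)\Big\}\le\exp\Big\{1+\frac D3+\bar S(x)\Big\}.$$

Now let $x$ be the altered sample. By (3), $\bar S(x)\le\bar S(X)+t/T$. Hölder's inequality and (10) give

$$\log Ee^{\bar S(X)}\le\frac D3+\frac{17}{T}\sum_{i=1}^Nh^2(Q_i,P).$$

The theorem follows. ∎

Inequality (2) is the case $Q_i=Q$, $t=0$, combined with Jensen's inequality and the triangle inequality. Since $D$ is not used in the construction, any adaptation or model selection property expressed through the function $D(P)$ passes to the private estimate.

## 5. Models of infinite metric dimension

In this section $C$ denotes universal constants. We use the following result on ρ-estimates [3, 4].

*There is a universal $c_0\in(0,1]$ with this property. Let $\mathcal Q$ be a countable set of densities whose subgraphs form a Vapnik–Chervonenkis (VC) class of dimension at most $V$, with $V\ge1$. Then there is an estimate $\tilde P$ such that, for every $P$ and every $\zeta>0$,*

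$$P^n\{c_0n\,h^2(\tilde P,P)>n\,h^2(P,\mathcal Q)+V\log(en)+\zeta\}\le e^{-\zeta}.$$

By integration, Assumption 1 holds with

$$\gamma=c_0/2,\qquad D(P)=1+n\,h^2(P,\mathcal Q)+V\log(en). \tag{14}$$

For this $\gamma$ one has $T\le CT_0$. Given $N$ observations we take $n=\lfloor N/2T\rfloor$. If $n=0$, the bounds below are satisfied by a constant estimate.

**Corollary 1.** *Suppose that the subgraphs of the densities in $\mathcal M$ form a VC class of dimension at most $V$, with $V\ge1$. For every $N$ there is an $(\varepsilon,\delta)$-private estimate in $\mathcal M$ such that, for every common law $Q$ of the observations,*

$$E_Q\,h^2(\hat P,Q)\le C\Big\{h^2(Q,\mathcal M)+\frac{V\,T_0\log(eN)}{N}\Big\}.$$

*Proof.* Use (14) with $\mathcal Q=\mathcal M_0$, and apply (2). ∎

This covers every exponential family, with $V$ of the order of the number of parameters and with no restriction on their range.

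**Corollary 2.** *Let $\mathcal M$ be the set of all mixtures of at most $k$ nondegenerate normal laws on $\mathbb R^d$, with arbitrary weights, means and covariances. For every $N$ there is an $(\varepsilon,\delta)$-private estimate in $\mathcal M$ such that, for every common law $Q$ of the observations,*

$$E_Q\,h^2(\hat P,Q)\le C\Big\{h^2(Q,\mathcal M)+\frac{kd^2\,T_0\log^2(eN)}{N}\Big\}.$$

*Proof.* We may assume $N\ge kd^2$. Choose $f\in\{2dn,\,2dn+1\}$ so that $q=(f+d)/2$ is an integer.

The Student law with $f$ degrees of freedom is the mixture of the normal laws $\mathcal N(a,\Sigma/U)$, where $fU$ is a $\chi^2_f$ variable. By convexity of $h^2$, its squared distance to $\mathcal N(a,\Sigma)$ is at most

$$E\Big[1-\Big(\frac{2\sqrt U}{1+U}\Big)^{d/2}\Big]\le d\,E(U-1)^2=\frac{2d}{f}\le\frac1n .$$

Let $\mathcal Q$ be a countable dense set of mixtures of at most $k$ such Student laws. By joint convexity, $h^2(P,\mathcal Q)\le1/n$ for all $P\in\mathcal M$.

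The densities in $\mathcal Q$ have the form

$$\sum_{j=1}^kw_j\,(1+\|B_jz-b_j\|^2)^{-q}.$$

Fix $z$ and a level $y$. After clearing denominators, the condition that this sum exceed $y$ is one polynomial inequality. Its degree is at most $2kq+1$ in the $k(d^2+d+1)$ real parameters $(w_j,B_j,b_j)$.

Sets defined by one polynomial inequality of degree at most $r$ in $v$ parameters form a VC class of dimension at most $Cv\log(2r)$ [20]. Hence $V\le Ckd^2\log(eN)$. Apply (14) and (2). ∎

Thus total variation accuracy $\alpha$ is reached privately with $kd^2\log(1/\delta)/(\alpha^2\varepsilon)$ observations, up to logarithmic factors. For fixed $\varepsilon$ this matches, up to logarithms, the lower bound of [11], which holds even without privacy. For recent nonprivate results on such mixtures in Hellinger distance, see [21].

The two devices of Section 2 also apply to the total variation distance $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$, because its square root is Hilbertian. In that case they give a private form of Yatracos's estimate [22].

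**Theorem 2.** *Let $\mathcal M$ be as in the Introduction. Suppose that the sets $\{p>p'\}$, for $P,P'\in\mathcal M$, form a VC class of dimension at most $V$, with $V\ge1$. For every $N$ there is an $(\varepsilon,\delta)$-private estimate in $\mathcal M$ such that, for every common law $Q$ of the observations,*

$$E_Q\|\hat P-Q\|_{TV}\le C\Big\{\inf_{P\in\mathcal M}\|Q-P\|_{TV}+\sqrt{\frac{VT_0}{N}}\Big\}.$$

*Proof.* Define $T$ by (7) with $K=16$, and let $n=\lfloor N/T\rfloor$. We may assume $n\ge1$. For $x\in\mathcal X^n$ and $P\in\mathcal M_0$ put

$$S(x,P)=\sup_A\Big|\sum_{i=1}^n1_A(x_i)-nP(A)\Big|,$$

where $A$ runs over the sets $\{p'>p''\}$ formed from $\mathcal M_0$. This function satisfies (3), and

$$S(x,P)+S(x,P')\ge n\|P-P'\|_{TV}.$$

The maximal inequality for VC classes [22] gives, for every $Q$,

$$E_Q\,S(X,P)\le n\|Q-P\|_{TV}+C\sqrt{nV}. \tag{15}$$

Let $e_P\in L^2(\mu\otimes dy)$ be the indicator of $\{(z,y):0<y<p(z)\}$. Then $\|e_P-e_{P'}\|^2=2\|P-P'\|_{TV}$, so Lemma 1 applies with $\kappa=2/n$. Truncating the values of $u$ to $[0,1]$ preserves (5).

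Take $T$ blocks of size $n$ and put

$$s=\frac1T\sum_bu(x^b),\qquad\nu=\frac{4n}{(1-\tau)^2}\,\mu\otimes dy,\qquad g(z)=\frac1{(1-\tau)^2}\int_0^\infty\varphi(s(z,y))^2dy .$$

The function $\varphi^2/(1-\tau)^2$ takes values in $[0,1]$. It equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. Since $e_P$ takes only the values $0$ and $1$,

$$\Big|\frac{\varphi(s)^2}{(1-\tau)^2}-e_P\Big|\le16\,(s-e_P)^2 .$$

Integrating, and using convexity and (5),

$$W:=\int|g-p|\,d\mu\le\frac{32}{nT}\sum_bS(x^b,P). \tag{16}$$

In particular $g$ is integrable. For neighboring samples one has $|s-s'|\le1/T$ and $\int(s-s')^2d\nu\le8n\kappa/T^2=16/T^2$. By Proposition 1, the Poisson process with intensity $\varphi(s)^2\nu$ is private.

If the process has fewer than $n$ points, return a fixed element of $\mathcal M$. Otherwise form $Y\in\mathcal X^n$ as before, and let $\hat P\in\mathcal M_0$ minimize $S(Y,\cdot)$ to within $1$.

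Given $x$, the first case has probability at most $2W+2/n$. Indeed, either $W\ge1/2$, or the mean number of points is at least $2n$ and Chebyshev's inequality applies.

In the second case, $Y$ is a sample from a law $G$ with $\|G-P\|_{TV}\le W$, and $n\|\hat P-P\|_{TV}\le2S(Y,P)+1$. By (15),

$$E\big[\|\hat P-P\|_{TV}\,\big|\,x\big]\le4W+C\sqrt{V/n}.$$

Take expectations using (15) and (16). Then use the triangle inequality and take the infimum over $P\in\mathcal M_0$. ∎

## 6. Remarks on the limits of the result

We first show that the cost of privacy must in general multiply $D$. The example is the familiar one of a histogram on an infinite set.

Let $\mathcal M_k$ be the set of laws on the nonnegative integers with at most $k+1$ atoms. For $P\in\mathcal M_k$, the empirical measure $P_n$ satisfies $E_P\exp\{\frac n2\mathrm{KL}(P_n\|P)\}\le2^k$, by [23]. Since $2h^2\le\mathrm{KL}$, Assumption 1 holds with $\gamma=1$ and $D=k\log2$. Theorem 1 then gives a private risk of at most $CkT_0/N$.

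**Proposition 2.** *Every $(\varepsilon,\delta)$-private estimate based on $N$ observations satisfies*

$$\sup_{P\in\mathcal M_k}E_P\,h^2(\hat P,P)\ge\frac1{16}\min\Big\{1,\ \frac{k}{4N\varepsilon}\log\Big(1+\frac{\varepsilon}{8\delta}\Big)\Big\}.$$

*Proof.* Define $w$ by setting $kw$ equal to the minimum in the statement. Choose $a_1,\dots,a_k$ independently and uniformly in $k$ disjoint sets of $M$ positive integers each. Let $P$ give mass $w$ to each $a_j$ and the remaining mass to $0$.

Let $A_j$ be the event $\hat P\{a_j\}\ge w/4$. Let $X'$ be the sample $X$ with every occurrence of $a_j$ replaced by $0$. Then $X'$ is independent of $a_j$. So $A_j$ has probability at most $4/(wM)$ when the estimate is computed from $X'$.

With probability at least $3/4$ one has $d_0(X,X')\le4Nw$. For such a pair, iterating the definition of privacy gives

$$\Lambda_X(A_j)\le e^{4Nw\varepsilon}\Lambda_{X'}(A_j)+\delta\,\frac{e^{4Nw\varepsilon}-1}{e^\varepsilon-1}\le\Big(1+\frac\varepsilon{8\delta}\Big)\Lambda_{X'}(A_j)+\frac18 .$$

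For large $M$, the probability of $A_j$ is therefore at most $1/2$. Outside $A_j$, the atom $a_j$ contributes at least $w/8$ to $h^2$. Summing over $j$ gives the bound $kw/16$. ∎

For $\delta\le\varepsilon^2/64$ the logarithm here is at least $\frac12\log(1/\delta)$. The upper and lower bounds then differ by a factor of order $\log\log(1/\delta)$ at most. We do not know whether this factor can be removed. Letting $\delta$ tend to zero shows that Theorem 1 has no analogue for $\delta=0$.

Theorem 1 allows the true laws of the observations to differ, but its model consists of identically distributed observations. Some replication is unavoidable. Suppose that $\theta\in\{0,1\}^N$ and that the $i$-th observation equals $\theta_i$. Then $\theta$ can be recovered exactly. Under the uniform prior, however, a private estimate errs in each coordinate with probability at least $(1-\delta)/(1+e^\varepsilon)$.

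Finally, Proposition 2 concerns the worst model. Particular smooth families can admit a better dependence on $\varepsilon$. The results bound numbers of observations only, and we make no claim about computing time.
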